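\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{On the Age of Information over a Long Line of Erasure Channels: The Second-Order Term and the Value of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends status updates of $K$ packets to a monitor through a line of $n=\lfloor\alpha K\rfloor$ independent, identical erasure links. Each transmitter gets instantaneous feedback about the erasures on the next $\rho\ge1$ links. Decoding is error-free, relays may forward within a slot, and headers are free. For every limit of $\rho/n$ as $K\to\infty$, we determine the minimum average age of information (AoI) over all causal coding and scheduling schemes up to $o(K^{1/3})$. The second-order term has order $K^{1/3}$, and its constant is given in terms of the Tracy--Widom law and the Airy process. To this order, neither coding nor dropping of updates is needed. Feedback from $o(n)$ links is no better than feedback from one link, feedback from a positive fraction of the links gains $\Theta(K^{1/3})$, and feedback beyond an explicit fraction smaller than $1/2$ adds nothing. Moreover, over a field with at least $K^5$ elements, a network code with no feedback matches the optimum for link-by-link feedback to the same order.
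\end{abstract}

\section{Introduction}
Remote sensing and control rely on a recent picture of a distant process. Such a picture often fills many packets and crosses many unreliable links, and it is useless until all of it has arrived. The age of information (AoI) of \cite{kaul} measures how well a system copes with this. It is the time since the freshest update held by the monitor was generated.

Updates of $K$ packets have mostly been studied on one link with erasure probability $\epsilon$. In \cite{yates}, acknowledgments give an average AoI of $\frac{3K}{2(1-\epsilon)}+O(1)$, and block codes without feedback come within $O(\sqrt{K\log K})$ of this value. Linear block codes without feedback are analyzed further in \cite{najm}. With feedback, the source can also abandon an unlucky update. The best such rule is shown to have a threshold form in \cite{feng}. Javani, Zorgui and Wang \cite{javani}, whose work is our starting point, analyze rules that limit the number of erasures per packet and bound the best AoI among them.

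For several links and single-packet updates, always forwarding the freshest update is optimal under memoryless transmission times \cite{bedewy}. Adaptive packet coding for AoI is evaluated in \cite{costa}. The delay of one batch of packets on a line is studied in \cite{dikaliotis}, and the speed of information along a long line in \cite{domanovitz,chen}. These works do not determine the minimum AoI of multi-packet updates on a line.

We place the link of \cite{javani} in series $n=\lfloor\alpha K\rfloor$ times. In this regime the size of an update and the length of the path both matter, and updates in flight can obstruct each other. Our question is how much feedback is worth on such a path, and from how far away it has to come. We let each transmitter observe the past erasures of the next $\rho$ links. Assuming error-free decoding, forwarding within a slot and free headers, we prove that for $\rho\ge1$ and $\rho/n\to\beta$ the minimum average AoI over all schemes is
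\begin{equation*}
\frac{\frac32K+\epsilon n+(1+\sqrt2)\sqrt{\epsilon nK}}{1-\epsilon}
+\kappa\big(\min\{\beta,\theta^*\}\big)K^{1/3}+o(K^{1/3}).
\end{equation*}
Here $\theta^*<1/2$ and the function $\kappa$ are given explicitly, and $\kappa(\theta)<\kappa(0)$ for $\theta>0$. The leading term does not depend on the feedback. Our subject is the second term, which does. We also show that for a field of size at least $K^5$, the value for $\beta=0$ is attained with no feedback at all.

The proofs use the known connection between queues in series and last passage percolation \cite{glynn}, and limit theorems from \cite{johansson,bdmmz,dnv,baikliu}. The delivery time of an update turns out to be the maximum of two nearly independent Tracy--Widom variables. Ferrari and Nejjar \cite{ferrari} found this behavior at shocks of the exclusion process, and we adapt their use of slow decorrelation \cite{corwin} and path localization. The main new step is the converse. A scheme might keep several candidate updates alive, possibly in coded form, and later complete the one that suits the erasures best. We exclude this by a cut-set bound for two coupled runs of the scheme.

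Section~\ref{sec:pre} gives the model and the tools. Section~\ref{sec:fb} finds the minimum AoI with feedback, Section~\ref{sec:nofb} removes the feedback, and Section~\ref{sec:con} concludes.

\noindent\textbf{Notation.} We fix $\epsilon\in(0,1)$ and $\alpha>0$, put $p=1-\epsilon$ and $n=\lfloor\alpha K\rfloor$, and let $K\to\infty$. Positive constants $c,C$ do not depend on $K$ and may change from line to line. A quantity is \emph{negligible} if it is $O(K^{-a})$ for every $a$, uniformly in the scheme, the alphabet and the time indices. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment.

\section{System Model and Preliminaries}\label{sec:pre}
Node $0$ is the source and node $n$ is the monitor. Link $j$ goes from node $j-1$ to node $j$. In each slot $t=1,2,\ldots$ it carries one packet, which is a symbol from an alphabet of size $q\ge2$. The packet arrives if $\omega_j(t)=1$ and is erased if $\omega_j(t)=0$. The $\omega_j(t)$ are independent with mean $p$. As in \cite{dikaliotis}, links have no delay, so a packet may be forwarded in the slot in which it arrives. The update $U_g$ generated at time $g=1,2,\ldots$ consists of $K$ symbols. All source symbols are independent, uniform, and independent of $\omega$.

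In a \emph{scheme with feedback range $\rho$}, the packet sent on link $j$ in slot $t$ is an arbitrary function of the following:
\begin{itemize}
\item the data at node $j-1$, namely $(U_g)_{g<t}$ if $j=1$, and otherwise the packets it has received in slots up to $t$;
\item common randomness $\Gamma$, independent of the updates and of $\omega$;
\item the upstream states $\omega_i(t')$ with $i<j$ and $t'\le t$, which model free headers;
\item the feedback $\omega_i(t')$ with $j\le i<j+\rho$ and $t'<t$.
\end{itemize}
Thus $\rho=0$ means no feedback, $\rho=1$ means the feedback of \cite{javani} on every link, and $\rho=n$ means global feedback.

The monitor knows $\Gamma$, its received packets and all past link states. At the end of a slot it may \emph{deliver} an update fresher than the previous one, by announcing $(g,U_g)$ without error. Which update is delivered may depend on both the erasures and the data. Let $g_i$ and $d_i$ be the generation and delivery times of the $i$-th delivered update, with $g_0=d_0=0$. The age is $\Delta(t)=t-g_i$ for $d_i\le t<d_{i+1}$. We study
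\begin{equation*}
\Delta^*_\rho=\inf\ \limsup_{H\to\infty}\frac1H\,\E\int_0^H\Delta(t)\,dt,
\end{equation*}
where the infimum is over all schemes with feedback range $\rho$.

\begin{lemma}\label{lem:area}
Let $X_i=g_i-g_{i-1}$ and $Z_i=d_i-(g_{i-1}+g_i)/2$. If $I$ updates are delivered by time $H$, then
\begin{equation}\label{eq:area}
\int_0^H\Delta(t)\,dt=\sum_{i\le I}X_iZ_i+\tfrac12(H-g_I)^2 .
\end{equation}
If there are infinitely many deliveries, the integral is also at most $\sum_{i:\,g_{i-1}<H}X_iZ_i$.
\end{lemma}
\begin{proof}
The integral is the area of $\{(s,t):t-\Delta(t)<s\le t\le H\}$. For $s\le H$ in $(g_{i-1},g_i]$, the section at $s$ has length $\min\{d_i,H\}-s$. For $s\in(g_I,H]$ it has length $H-s$. Integrating over $s$ gives both claims.
\end{proof}

\subsection{Cuts and Queues}
Let $N_j(s,t)=\sum_{s<t'\le t}\omega_j(t')$. For $j<j'$, a \emph{cut} from $(j,s)$ to $(j',t)$ is a sequence of integers $s=t_j\le t_{j+1}\le\dots\le t_{j'}=t$. Its value is $\sum_{j<i\le j'}N_i(t_{i-1},t_i)$, and $M(j,s;j',t)$ denotes the least value. Cuts can be concatenated, so $M$ is subadditive. We write
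\begin{equation*}
M_j(s,t)=M(0,s;j,t),\qquad D_j(s,m)=\min\{t:M_j(s,t)\ge m\},
\end{equation*}
and omit the subscript when $j=n$. The function $M_j(s,t)$ is nonincreasing in $j$ and in $s$, and it grows by $0$ or $1$ when $t$ grows by $1$. Throughout, $h=K^{0.3}$.

\begin{lemma}\label{lem:cut}
Fix a scheme and a time $s\ge1$. W.o.p., for all $r\le3$ and $t\le s+CK$, if $r$ updates generated at or after $s$ are delivered by time $t$, then $M(s,t)\ge rK-h$.
\end{lemma}
\begin{proof}
Condition on $\omega$, $\Gamma$ and $(U_g)_{g<s}$, and take a cut from $(0,s)$ to $(n,t)$. The packets sent on link $1$ up to slot $t_0$ are now fixed. For $j\ge2$, the packets sent on link $j$ up to slot $t_{j-1}$ are determined by what node $j-1$ has received by then. By induction, everything that node $j$ receives up to slot $t_j$ is determined by the unerased packets counted in the cut. So the monitor has at most $q^{M(s,t)}$ possible views at time $t$.

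Each view gives at most one announced value for a fixed set of $r$ updates, whose true value is uniform on $q^{rK}$ points. Hence this set is delivered with conditional probability at most $q^{M(s,t)-rK}$. There are polynomially many sets and times, and $q^{-h}$ is negligible.
\end{proof}

Our schemes with feedback use \emph{first-in first-out (FIFO) forwarding}. The source queues $K'\ge K$ packets at each of the times $g_1<g_2<\cdots$, and each node repeats its oldest waiting packet until it gets through. Let $A_j(t)$ count the packets that have crossed link $j$ by time $t$, and let $A_0(t)=K'\,|\{l\ge1:g_l<t\}|$. Then $A_j(t)=\min\{A_j(t-1)+\omega_j(t),A_{j-1}(t)\}$. Iterating gives $A_j(t)=\min_{0\le s\le t}[A_0(s)+M_j(s,t)]$. Since $A_0$ is a step function,
\begin{align}
A_j(t)&=\min\Big\{A_0(t),\ \min_{l\ge1:\,g_l<t}\big[(l-1)K'+M_j(g_l,t)\big]\Big\},\label{eq:queue}\\
d_i&=\max_{1\le r\le i}D(g_{i-r+1},rK').\label{eq:fifo}
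\end{align}

\subsection{Last Passage Estimates}
By \eqref{eq:queue}, $D_k(0,m)$ is the slot in which packet $m$ of a backlogged source crosses link $k$. That packet is first tried on link $k$ in slot $\max\{D_k(0,m-1)+1,D_{k-1}(0,m)\}$, where boundary terms are $0$. It then suffers $i$ erasures with probability $p\epsilon^i$, independently for different $(m,k)$. So $D_k(0,m)-m$ is the largest sum of independent geometric weights along an up-right path from $(1,1)$ to $(m,k)$, which is the model of \cite{johansson}. Define
\begin{gather*}
\gamma(m,k)=\frac{(\sqrt m+\sqrt{\epsilon k})^2}{p},\qquad
f(k,t)=\big((\sqrt{pt}-\sqrt{\epsilon k})^+\big)^2,\\
\sigma(m,k)=\frac{\epsilon^{1/6}}{p\,(mk)^{1/6}}(\sqrt m+\sqrt{\epsilon k})^{2/3}(\sqrt k+\sqrt{\epsilon m})^{2/3}.
\end{gather*}
Note that $f(k,\gamma(m,k))=m$. Let $\chi$ have the GUE Tracy--Widom law, and let $\cA(y)$ be the Airy$_2$ process minus $y^2$. This process is continuous, its law is symmetric under $y\mapsto-y$, and $\cA(0)$ has the law of $\chi$. Put $\cA_\theta(y)=\theta^{1/3}\cA(\theta^{-2/3}y)$. We use five published facts.
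\begin{itemize}
\item[(F1)] $\E D_{lk}(0,lm)/l\to\gamma(m,k)$ as $l\to\infty$ \cite[Thm.~1.1]{johansson}.
\item[(F2)] For $m/k$ in a compact subset of $(0,\infty)$, large $k$ and $C\le y\le ck^{2/3}$, we have $\Pr\big(D_k(0,m)\le\gamma(m,k)-yk^{1/3}\big)\le e^{-cy^3}$ \cite[Thm.~1.1]{bdmmz}.
\item[(F3)] If $k\to\infty$ and $m=ak+o(k^{1/3})$ for a fixed $a>0$, then $(D_k(0,m)-\gamma(m,k))/\sigma(m,k)$ converges to $\chi$ in law and with all moments. This is \cite[Thm.~1.2]{johansson} and \cite[Cor.~1.3]{bdmmz}. The $o(k^{1/3})$ term is allowed because $D_k(0,m)$ is monotone in $m$ and $k$.
\item[(F4)] If $k\to\infty$ and $m=ak+O(1)$, there is $c_a>0$ such that, with $l=\lfloor c_ak^{2/3}y\rfloor$, the process $\big(D_k(0,m+l)-\gamma(m,k)-l\,\partial_m\gamma(m,k)\big)/\sigma(m,k)$ converges in law to $\cA(y)$, uniformly on compact sets of $y$ \cite{dnv}.
\item[(F5)] If $\cA'$ is an independent copy of $\cA$ and $0<\theta<1$, then $\sup_y[\cA_\theta(y)+\cA'_{1-\theta}(y)]$ has the law of $\chi$ \cite{baikliu}.
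\end{itemize}
We call $(k,t)$ \emph{proper} if $t/k$ stays in a fixed compact subset of $(\epsilon/p,\infty)$. By translation invariance, the next lemma applies to any $k$ consecutive links and $t$ consecutive slots.

\begin{lemma}\label{lem:est}
\begin{itemize}
\item[(a)] For all $m,k,y\ge1$, $\Pr\big(D_k(0,m)>\gamma(m,k)+y\sqrt{m+k}\big)\le2(m+k)^2e^{-cy^{2/3}}$.
\item[(b)] If $k,t\le CK$, then w.o.p. $M_k(0,t)\ge f(k,t)-K^{0.55}$.
\item[(c)] If $(k,t)$ is proper and $k\ge\sqrt K$, then $\Pr\big(M_k(0,t)\ge f(k,t)+yk^{1/3}\big)\le e^{-cy^3}$ for $C\le y\le k^{1/3}$. In particular, w.o.p. $M_k(0,t)\le f(k,t)+k^{0.34}$.
\item[(d)] If $(k,t)$ is proper and $cK\le k\le CK$, then w.o.p. every least-value cut from $(0,0)$ to $(k,t)$ has $|t_j-jt/k|\le K^{0.8}/2$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Last passage times are superadditive, so (F1) gives $\E D_k(0,m)\le\gamma(m,k)$. Truncate the weights at $B=\lceil y^{2/3}\rceil$. This does not raise the mean, and it changes some weight with probability at most $mk\epsilon^B$. A path meets each of the $m+k-1$ antidiagonals once, so resampling one antidiagonal changes the truncated passage time by at most $B$. McDiarmid's inequality bounds the remaining probability by $e^{-2y^2/B^2}$.

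(b) Let $m=\lfloor f(k,t)\rfloor$. We may assume $m\ge1$. By (a), w.o.p. $D_k(0,m)\le t+K^{0.54}$, and $M_k(0,\cdot)$ grows by at most one per slot.

(c) Let $m=\lceil f(k,t)+yk^{1/3}\rceil$. The event is $\{D_k(0,m)\le t\}$. Since $\partial_m\gamma\ge1$, we have $t\le\gamma(m,k)-yk^{1/3}$, and (F2) applies.

(d) Write $f(k,t)=kF(t/k)$. The function $F$ is convex, and $F''>0$ on $(\epsilon/p,\infty)$. So at $a=t/k$ we have $F(a+u)-F(a)-F'(a)u\ge c\min\{u^2,|u|\}$ for all $u\ge-a$. If $0<j<k$ and $z=t_j-ja$ satisfies $|z|>K^{0.8}/2$, it follows that
\begin{equation*}
f(j,t_j)+f(k-j,t-t_j)-f(k,t)\ge c\min\{z^2/j,|z|\}\ge cK^{0.6}.
\end{equation*}
By (b), w.o.p. every cut through such a point has value at least $f(k,t)+cK^{0.6}-2K^{0.55}$. By (c), this exceeds the least value.
\end{proof}

\section{Average AoI with Feedback}\label{sec:fb}
Let $L_r=\gamma(rK,n)$ be the nominal time needed to push $r$ updates through the empty line. Define
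\begin{gather*}
\mu=\frac{L_1+L_2}2=\frac{\frac32K+\epsilon n+(1+\sqrt2)\sqrt{\epsilon nK}}p,\qquad
T=L_2-L_1=\frac{K+2(\sqrt2-1)\sqrt{\epsilon nK}}p,\\
\sigma_r=\sigma(r,\alpha),\qquad
\theta^*=\lim\frac T{L_2}=1-\Big(\frac{1+\sqrt{\epsilon\alpha}}{\sqrt2+\sqrt{\epsilon\alpha}}\Big)^2<\frac12 .
\end{gather*}
Let $\chi_1,\cA,\cA'$ be independent, with $\chi_1$ distributed as $\chi$. Set $\chi_2=\sup_y[\cA_\theta(y)+\cA'_{1-\theta}(y)]$ for $0<\theta<1$, and $\chi_2=\cA'(0)$ for $\theta=0$. By (F5), the law of $W=\sigma_2\chi_2-\sigma_1\chi_1$ does not depend on $\theta$. Define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa(\theta)&=\E\min_{x\in\mathbb R}\E\Big[\max\big\{\sigma_1\chi_1+\tfrac x2,\ \sigma_2\chi_2-\tfrac x2\big\}\,\Big|\,\cA\Big]\\
&=\frac{\sigma_1+\sigma_2}2\,\E\chi+\frac12\,\E\big|W-\med(W\mid\cA)\big|,
\end{aligned}
\end{equation}
where $\med$ denotes a median.

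\begin{lemma}\label{lem:kappa}
For $0<\theta<1$, we have $\kappa(0)-C\theta^{1/3}\le\kappa(\theta)<\kappa(0)$.
\end{lemma}
\begin{proof}
We have $\chi_2\ge\theta^{1/3}\cA(0)+(1-\theta)^{1/3}\cA'(0)$. The right side is within $C\theta^{1/3}$ of $\cA'(0)$ in $L^1$, which gives the first inequality. The constant choice $x=\med(W)$ shows that $\kappa(\theta)\le\kappa(0)$, with equality only if $\med(W)$ is almost surely a conditional median. But $\cA(0)$ is unbounded above, and when it is large the same bound on $\chi_2$ gives $\Pr(W>\med(W)\mid\cA)>1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n=\lfloor\alpha K\rfloor$, let $1\le\rho\le n$ with $\rho/n\to\beta$, and let $q=q(K)\ge2$ be arbitrary. With $\theta=\min\{\beta,\theta^*\}$,
\begin{equation*}
\Delta^*_\rho=\mu+\kappa(\theta)K^{1/3}+o(K^{1/3}).
\end{equation*}
This value is attained by uncoded FIFO forwarding, which never drops an update. If $\beta=0$, it is attained by sending updates with the fixed period $\lfloor T+\med(W)K^{1/3}\rfloor$.
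\end{theorem}

\begin{remark}
By Lemma~\ref{lem:kappa}, the gain $\Delta_1^*-\Delta_\rho^*$ is $o(K^{1/3})$ if $\beta=0$ and $\Theta(K^{1/3})$ if $\beta>0$. For $\beta\ge\theta^*$ we have $\Delta_\rho^*-\Delta_n^*=o(K^{1/3})$.

In \eqref{eq:kappa}, $\sigma_1\chi_1$ is the fluctuation of the delay that an update would have alone, and $\sigma_2\chi_2$ is that of the update together with its predecessor. The variable $x$ is the rescaled start time, and $\cA$ is what feedback has revealed by then. The update is held up when $W>x$. So, in the limit, the best time to start an update is when its conditional probability of being held up has fallen to $1/2$.
\end{remark}

The rest of this section proves Theorem~\ref{thm:main}. We assume $\beta>0$ except where we say otherwise. We use the scales
\begin{equation*}
h=K^{0.3},\quad v=K^{0.35},\quad w=K^{0.5},\quad b_0=\lfloor K^{0.8}\rfloor,\quad b_1=\lfloor K^{0.85}\rfloor,\quad b=\lfloor K^{0.9}\rfloor .
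\end{equation*}

\subsection{The Two Competing Delays}
For $r=1,2$, let $\lambda_r=\partial_m\gamma(rK,n)$, which tends to a positive constant. Consider the piece of the network from $(j,s)$ to $(j+k,t)$, and put $z=t-s-kL_r/n$. We define its \emph{lag} as
\begin{equation*}
\Lambda_r=z-\lambda_r\big(M(j,s;j+k,t)-rKk/n\big).
\end{equation*}
Lags are superadditive under concatenation, because $M$ is subadditive and the other terms are additive. For $z=o(k)$, a Taylor expansion of $f$ gives
\begin{equation}\label{eq:lag}
\Lambda_r=\lambda_r\big(f(k,t-s)-M(j,s;j+k,t)\big)+O(z^2/k).
\end{equation}

Fix an integer $s\ge0$, to be thought of as the generation time of an update. Define two lines and a link index by
\begin{equation*}
\ell_1(j)=s+\lfloor T+jL_1/n\rfloor,\qquad \ell_2(j)=s+\lfloor jL_2/n\rfloor,\qquad j_*=\min\{\rho,\lfloor nT/L_2\rfloor\}.
\end{equation*}
The lines meet at $j=n$, and $j_*/n\to\theta$. Let $\tilde\Lambda_r$ be the lag computed only from cuts with $|t_j-\ell_r(j)|\le K^{0.8}$ for all $j$. For integers $|z|\le K^{0.7}$, put
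\begin{align*}
\xi_1&=\tilde\Lambda_1\ \text{ from }(b,\ell_1(b))\text{ to }(n-b,\ell_1(n-b)),\\
P(z)&=\tilde\Lambda_2\ \text{ from }(b,\ell_2(b))\text{ to }(j_*-b,\ell_2(j_*-b)+z),\\
P'(z)&=\tilde\Lambda_2\ \text{ from }(j_*+b,\ell_2(j_*+b)+z)\text{ to }(n-b,\ell_2(n-b)),
\end{align*}
and $\xi_2=\max_z[P(z)+P'(z)]$. We interpolate $P$ and $P'$ linearly and extend them by constants. The joint law of these variables does not depend on $s$. Finally, let
\begin{equation*}
V_s=\{(j,t):j\le\rho+b_0,\ t\le s+T+b_1/2\},\qquad J_s=\{g\in\mathbb Z:|g-s-T|\le2w\}.
\end{equation*}

\begin{lemma}\label{lem:two}
The following hold for large $K$.
\begin{itemize}
\item[(a)] $\xi_1$, $P$ and $P'$ are functions of three disjoint sets of link states, all in slots after $s+b_1$. The sets for $\xi_1$ and $P'$ do not meet $V_s$. The set for $P$ involves only links up to $\rho$ and slots up to $s+T-b_1$.
\item[(b)] W.o.p., for all $g\in J_s$ and all integers $d$ with $|d-s-L_2|\le w$,
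\begin{align*}
M(g,d)\ge K-h&\ \Longrightarrow\ d-g-L_1\ge\xi_1-K^{0.32},\\
M(s,d)\ge 2K-h&\ \Longrightarrow\ d-s-L_2\ge\xi_2-K^{0.32}.
\end{align*}
\item[(c)] For some $c_*>0$, put $\hat P(y)=K^{-1/3}P(c_*K^{2/3}y)$ and define $\hat P'$ likewise. Then $(K^{-1/3}\xi_1,\hat P,\hat P')$ converges in law to $(\sigma_1\chi_1,\sigma_2\cA_\theta,\sigma_2\cA'_{1-\theta})$, uniformly on compact sets.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each variable uses only states $\omega_j(t)$ with $j$ in its range of links and $t$ within $2K^{0.8}$ of its line. The ranges of $P$ and $P'$ are disjoint. For $j\le n-b$ we have $\ell_1(j)-\ell_2(j)=(1-j/n)T+O(1)\ge cb$, so the set for $\xi_1$ is disjoint from both.

For $j\ge b$ we have $\ell_2(j)\ge s+cb$ and $\ell_1(j)\ge s+T+cb$. For $j>j_*+b$, either $j>\rho+b$ or $\ell_2(j)\ge s+T+cb$. For $j\le j_*-b$, both $j\le\rho$ and $\ell_2(j)\le s+T-cb$. Since $b\gg b_1\gg K^{0.8}$, the remaining claims follow.

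(b) Complete the piece defining $\xi_1$ to a route from $(0,g)$ to $(n,d)$ by adding two connecting pieces. For each $z$, complete the pieces defining $P(z)$ and $P'(z)$ to a route from $(0,s)$ to $(n,d)$ by adding three. Each connecting piece has $k\in\{b,2b\}$ links and duration $kL_r/n+O(w)$. By \eqref{eq:lag} and Lemma~\ref{lem:est}(c), w.o.p. all of them have lag at least $-K^{0.31}$. Since $\Lambda_r\ge\tilde\Lambda_r$, superadditivity shows that the lag of route $r$ is at least $\xi_r-3K^{0.31}$. These two lags equal $d-g-L_1-\lambda_1(M(g,d)-K)$ and $d-s-L_2-\lambda_2(M(s,d)-2K)$, which proves (b).

(c) By Lemma~\ref{lem:est}(d), w.o.p. the restricted and unrestricted lags agree. Consider an unrestricted piece from $(0,0)$ to $(k,t)$ with $k/n\to\phi>0$ and $z=O(K^{2/3})$. Put $m_0=rKk/n$ and
\begin{equation*}
B(m)=D_k(0,m)-\gamma(m_0,k)-\lambda_r(m-m_0).
\end{equation*}
For $m=M_k(0,t)$ we have $D_k(0,m)\le t<D_k(0,m+1)$. As $\gamma(m_0,k)=kL_r/n$, this gives $B(m)\le\Lambda_r\le B(m+1)+\lambda_r$. By Lemma~\ref{lem:est}(b) and (c), w.o.p. $m-m_0=z/\lambda_r+O(K^{0.55})$.

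The limit in (F4) is continuous. Hence, with $z=c_*K^{2/3}y$ and $c_*=c_{r/\alpha}\,\alpha^{2/3}\lim\lambda_r$, the process $K^{-1/3}\Lambda_r$ converges to $\sigma_r\cA_\phi(y)$. This covers $\xi_1$, for which $y=0$ and $\phi=1$, and it covers $P$. It covers $P'$ after reversing the order of both links and slots, which preserves the law of cut values. Joint convergence follows from the independence in (a).
\end{proof}

\begin{lemma}\label{lem:decision}
Let $x$ be a real random variable such that $(x,P)$ is independent of $(\xi_1,P')$. Let $Y$ be $\max\{\xi_1+x/2,\xi_2-x/2\}$ clipped to $[-v,v]$. Then $\E Y\ge(\kappa(\theta)-o(1))K^{1/3}$, uniformly over all such $x$.
\end{lemma}
\begin{proof}
Take any choice of $x$ for each $K$, and any subsequence. Along a further subsequence, $K^{-1/3}x$ converges in law in $[-\infty,\infty]$, jointly with the variables of Lemma~\ref{lem:two}(c). Call the limit $\bar x$. Then $(\bar x,\cA)$ is independent of $(\chi_1,\cA')$.

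Let $Y^B\le Y$ be obtained by restricting the maximum in $\xi_2$ to $|z|\le Bc_*K^{2/3}$. Let $\chi_2^B$ be the supremum defining $\chi_2$, restricted to $|y|\le B$. Then $K^{-1/3}Y^B$ converges in law to $\max\{\sigma_1\chi_1+\bar x/2,\sigma_2\chi_2^B-\bar x/2\}$, which is $+\infty$ if $\bar x$ is infinite.

The negative part of $Y^B$ is at most $\min\{v,\xi_1^-+P(0)^-+P'(0)^-\}$. After division by $K^{1/3}$, this is uniformly integrable by \eqref{eq:lag} and Lemma~\ref{lem:est}(c) and (d). Fatou's lemma, followed by monotone convergence as $B\to\infty$, gives
\begin{equation*}
\liminf K^{-1/3}\E Y\ge\E\max\{\sigma_1\chi_1+\bar x/2,\ \sigma_2\chi_2-\bar x/2\}.
\end{equation*}
Conditioning on $(\bar x,\cA)$ shows that the right side is at least $\kappa(\theta)$.
\end{proof}

\subsection{Upper Bound}
Let $\varphi$ be a bounded continuous function on $C(\mathbb R)$. We use FIFO forwarding with
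\begin{equation}\label{eq:rule}
g_i=g_{i-1}+\lfloor T+K^{1/3}\varphi(\hat P)\rfloor,
\end{equation}
where $\hat P$ is computed for $s=g_{i-1}$. By Lemma~\ref{lem:two}(a), the source knows $\hat P$ in time, and each $g_i$ is a stopping time. For use in Section~\ref{sec:nofb}, we allow updates to be padded to $K'$ packets.

\begin{lemma}\label{lem:upper}
Fix $\varphi$, let $K\le K'\le K+\lceil h\rceil$, and put $\bar x=\varphi(\sigma_2\cA_\theta)$ and $\kappa_\varphi=\E\max\{\sigma_1\chi_1+\bar x/2,\sigma_2\chi_2-\bar x/2\}$. Then, uniformly in $H$,
\begin{equation*}
\E\int_0^H\Delta(t)\,dt\le H\big(\mu+(\kappa_\varphi+o(1))K^{1/3}\big)+O(K^2).
\end{equation*}
\end{lemma}
\begin{proof}
Put $x=X_i-T=O(K^{1/3})$, $\zeta_1=D(g_i,K')-g_i-L_1$ and $\zeta_2=D(g_{i-1},2K')-g_{i-1}-L_2$. By \eqref{eq:fifo}, $Z_i-\mu$ is a maximum over $r$, and its terms for $r=1,2$ are $\zeta_1+x/2$ and $\zeta_2-x/2$.

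For $r\ge3$, let $\zeta_r=D(g_{i-r+1},rK')-g_{i-r+1}-\gamma(rK',n)$. The $r$-th term is at most
\begin{equation*}
\zeta_r+L_r-L_2-(r-2)T+O(rK^{1/3}).
\end{equation*}
By concavity, $L_r-L_2\le(r-2)(L_3-L_2)$, and $L_3-L_2\le T-cK$. So this term is at most $\zeta_r-2c_1rK$ for a constant $c_1>0$. Therefore
\begin{equation*}
Z_i-\mu\le Q_i+\sum_{3\le r\le i}(\zeta_r-c_1rK)^+,\qquad Q_i=\max\{\zeta_1+x/2,\ \zeta_2-x/2,\ -c_1K\}.
\end{equation*}
The $g_l$ are stopping times, so Lemma~\ref{lem:est}(a) shows that the sum has negligible mean.

By (F3), $K^{-1/3}\zeta_r$ converges to $\sigma_r\chi$ with moments for $r=1,2$. By Lemma~\ref{lem:two}(b), $\zeta_r\ge\xi_r-K^{0.32}$ with probability tending to one. Take any joint limit in law of these variables and those of Lemma~\ref{lem:two}(c). In it, the limit of $K^{-1/3}\zeta_r$ is at least $\sigma_r\chi_r$. By (F5) the two have the same law, so they are equal almost surely. Hence $\E Q_i=(\kappa_\varphi+o(1))K^{1/3}$ and $\E|Q_i|=O(K^{1/3})$.

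The pairs $(X_i,Q_i)$ are identically distributed. Each depends only on the slots after $g_{i-1}$, so it is independent of the event $\{g_{i-1}<H\}$. Also $\sum_{i:\,g_{i-1}<H}X_i=H+O(K)$. Lemma~\ref{lem:area} and Wald's identity now bound the expected integral by
\begin{equation*}
(H+O(K))\Big(\mu+\frac{\E[X_1Q_1]}{\E X_1}+o(1)\Big).
\end{equation*}
Since $X_1=T+O(K^{1/3})$, the ratio is $\E Q_1+o(1)$.
\end{proof}

The conditional median in \eqref{eq:kappa} is an integrable function of $\cA_\theta$, so it can be approximated in $L^1$ by bounded continuous functions. Thus $\inf_\varphi\kappa_\varphi=\kappa(\theta)$, and the upper bound of Theorem~\ref{thm:main} follows for $\beta>0$.

For $\beta=0$, take the constant $\varphi=\med(W)$, so that $\kappa_\varphi=\kappa(0)$. Rule \eqref{eq:rule} is then periodic and needs only $\rho=1$. Lemma~\ref{lem:upper} applies to it because it is also a scheme with feedback range $n$.

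\subsection{Lower Bound}
Fix any scheme with feedback range $\rho$. We first show that the choice among nearby updates must be made early.

\begin{lemma}\label{lem:commit}
For each $s\ge1$ there is $\nu(s)\in J_s$, a function of $\Gamma$, the updates, and the link states in $V_s$, with the following property. W.o.p., no update $g\in J_s\setminus\{\nu(s)\}$ is delivered by time $t=\lfloor s+L_2+w\rfloor$.
\end{lemma}
\begin{proof}
Let $\pi_g$ be the probability that update $g$ is delivered by time $t$, conditioned on $\Gamma$, all updates, and the states in $V_s$. Let $\nu(s)$ be the first maximizer of $\pi_g$ over $J_s$.

Run the scheme twice, with the same $\Gamma$, the same updates and the same states in $V_s$, and with independent states elsewhere. For $g<g'$ in $J_s$, the probability that the first run delivers $g$ and the second delivers $g'$, both by time $t$, is $\E[\pi_g\pi_{g'}]$.

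Let $\tau=g+\lfloor b_0L_1/n\rfloor$. The packets on links $1,\ldots,b_0$ up to slot $\tau$ depend on no state outside $V_s$, so they are the same in both runs. Take a least-value cut from $(0,g)$ to $(b_0,\tau)$, common to both runs. In each run, continue it by a least-value cut from $(b_0,\tau)$ to $(n,t)$. By Lemma~\ref{lem:est}(c), w.o.p. the three parts together count at most
\begin{equation*}
\frac{b_0}nK+2\Big(1-\frac{b_0}n\Big)K+O(w)=2K-\frac{b_0}{n}K+O(w)\le2K-h
\end{equation*}
packets. Condition on the states of both runs, on $\Gamma$, and on the updates before $g$. As in Lemma~\ref{lem:cut}, the counted packets determine the views of both monitors at time $t$. The pair $(U_g,U_{g'})$ is uniform on $q^{2K}$ points. So when the count is at most $2K-h$, both deliveries occur with conditional probability at most $q^{-h}$. Thus $\E[\pi_g\pi_{g'}]$ is negligible.

The probability that some $g\ne\nu(s)$ in $J_s$ is delivered by time $t$ is at most
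\begin{equation*}
\sum_{g}\E\big[\pi_g\mathbf 1\{g\ne\nu(s)\}\big]\le\sum_{g\ne g'}\E\min\{\pi_g,\pi_{g'}\}\le\sum_{g\ne g'}\sqrt{\E[\pi_g\pi_{g'}]},
\end{equation*}
which is negligible.
\end{proof}

Let $Y(s)$ be the variable $Y$ of Lemma~\ref{lem:decision}, formed at time $s$ with $x=\nu(s)-s-T$. A scheme might try to follow the map $\nu$ only where $Y$ happens to be small. The next lemma excludes long stretches of this kind.

\begin{lemma}\label{lem:chain}
Fix $\eta>0$ and $s\ge1$. Let $R=\lceil K^{0.1}\rceil$, $s_0=s$ and $s_{l+1}=\nu(s_l)$. Then w.o.p. $\sum_{l<R}Y(s_l)\ge R(\kappa(\theta)-\eta)K^{1/3}$.
\end{lemma}
\begin{proof}
Let $\cG_t$ be generated by $\Gamma$, all updates, and all link states up to slot $t$. Condition on $\cG_{s+b_1}$. By Lemma~\ref{lem:two}(a), the triple $(\xi_1,P,P')$ keeps its law, and $(\nu(s),P)$ is independent of $(\xi_1,P')$. So Lemma~\ref{lem:decision} gives, for large $K$ and every $s$,
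\begin{equation}\label{eq:cond}
\E[Y(s)\mid\cG_{s+b_1}]\ge(\kappa(\theta)-\eta/2)K^{1/3}.
\end{equation}
The value $\nu(s)$ is determined by time $s+T+b_1/2\le\nu(s)+b_1$. By induction, each $s_l+b_1$ is a stopping time, and \eqref{eq:cond} holds with $s_l$ in place of $s$.

Also $Y(s)$ is determined by time $s+2L_2$, and $s_{l+1}-s_l\ge cK$. Hence there is a constant $r_1$ such that $Y(s_l)$ is $\cG_{s_{l+r_1}+b_1}$-measurable. Apply Azuma's inequality to each residue class of $l$ modulo $r_1$. Since $|Y|\le v$, the claimed bound fails with probability at most $r_1\exp(-c\eta^2RK^{2/3}/v^2)$. This is negligible, because $RK^{2/3}/v^2\ge K^{0.06}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\eta>0$ and put $\Delta_0=\mu+(\kappa(\theta)-2\eta)K^{1/3}$. Call a time $s\ge1$ \emph{typical} if the conclusions of Lemmas~\ref{lem:cut}, \ref{lem:two}(b), \ref{lem:commit} and \ref{lem:chain} hold at $s$, and
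\begin{equation*}
M(s,\lfloor s+L_r-v\rfloor)<rK-h\qquad\text{for }r=1,2,3.
\end{equation*}
The last condition holds w.o.p. by Lemma~\ref{lem:est}(c), so each $s\ge1$ is typical w.o.p. We regard $s=0$ as atypical. For typical $s$ and $r\le3$,
\begin{equation}\label{eq:slow}
\text{delivering $r$ updates generated at or after $s$ takes until after time } s+L_r-v.
\end{equation}

Give index $i$ the \emph{cost} $X_i(Z_i-\Delta_0)$. We divide the indices $1,\ldots,I$ of \eqref{eq:area} into three classes.

\emph{Exceptional indices} are those for which $g_{i-1}$ or $g_i$ is atypical. Since $Z_i\ge X_i/2$, every cost is at least $-\Delta_0^2/2\ge-CK^2$. For all other indices, \eqref{eq:slow} gives $d_i-g_i>L_1-v$ and $d_i-g_{i-1}>L_2-v$. Note that $Z_i$ is the average of $d_i-g_i$ and $d_i-g_{i-1}$.

\emph{Late indices} are the non-exceptional ones with $d_i-g_i>L_1+w$ or $d_i-g_{i-1}>L_2+w$. For them $Z_i-\Delta_0\ge w/3$, so their cost is positive.

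\emph{Regular indices} are the rest. For them $-v\le Z_i-\mu\le w$ and $|X_i-T|\le2w$. Hence $g_i\in J_{g_{i-1}}$, and Lemma~\ref{lem:commit} gives $g_i=\nu(g_{i-1})$. With $x=X_i-T$,
\begin{equation*}
Z_i-\mu=(d_i-g_i-L_1)+x/2=(d_i-g_{i-1}-L_2)-x/2 .
\end{equation*}
Lemmas~\ref{lem:cut} and \ref{lem:two}(b), together with $Z_i-\mu\ge-v$, give $Z_i-\mu\ge Y(g_{i-1})-K^{0.32}$. Replacing $X_i$ by $T$ changes the cost by $O(w^2)=O(K)$. So the cost of a regular index is at least
\begin{equation*}
T\big(Y(g_{i-1})-(\kappa(\theta)-\eta)K^{1/3}\big)
\end{equation*}
for large $K$.

Split each maximal run of regular indices into blocks of length $R$ and a shorter remainder. By Lemma~\ref{lem:chain}, each block has nonnegative total cost. So the whole run costs at least $-CKRv\ge-CK^{1.45}$.

Index $1$ is exceptional, so each run is preceded by an exceptional or a late index. Suppose it is preceded by a late index $i$. Applying \eqref{eq:slow} with $r=3$ at $g_{i-1}$, and using that $i+1$ is regular,
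\begin{equation*}
X_i=(d_{i+1}-g_{i-1})-(d_{i+1}-g_i)\ge L_3-v-L_2-w\ge cK .
\end{equation*}
Thus index $i$ costs at least $cKw=cK^{1.5}$, which outweighs the run that follows it.

Let $B_H$ count the atypical times in $[0,H]$. There are at most $2B_H$ exceptional indices, so the total cost is at least $-CK^2B_H$. By \eqref{eq:area},
\begin{equation*}
\int_0^H\Delta(t)\,dt-\Delta_0H=\sum_{i\le I}X_i(Z_i-\Delta_0)+\tfrac12(H-g_I)^2-\Delta_0(H-g_I)\ge-CK^2(B_H+1).
\end{equation*}
Since $\limsup_H\E B_H/H$ is negligible, every scheme has average AoI at least $\Delta_0-o(1)$. Letting $\eta\to0$ proves the lower bound for $\beta>0$.

If $\beta=0$, then $\Delta^*_\rho\ge\Delta^*_{\lfloor\beta'n\rfloor}$ for every fixed $\beta'>0$ and large $K$. Let $\beta'\to0$ and use Lemma~\ref{lem:kappa}.
\end{proof}

\section{Minimizing AoI without Feedback}\label{sec:nofb}
For a single batch of packets, random linear coding over a large field imitates retransmission \cite{lun,dikaliotis}. A stream of updates is harder. Each relay must decide when to leave one update for the next, and without feedback it does not know whether its neighbor is done. We show that a guard of $\lceil K^{0.3}\rceil$ dummy packets per update is enough for the whole line.

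\begin{theorem}\label{thm:nofb}
Let $n=\lfloor\alpha K\rfloor$, and let $q\ge K^5$ be a prime power. Then
\begin{equation*}
\Delta_0^*=\mu+\kappa(0)K^{1/3}+o(K^{1/3}).
\end{equation*}
\end{theorem}
\begin{proof}
The lower bound follows from $\Delta_0^*\ge\Delta_1^*$ and Theorem~\ref{thm:main}.

\emph{The scheme.} Divide time into frames of $K^2$ slots, and start afresh in each frame. Within a frame, consider a \emph{virtual} FIFO system driven by the true link states, with period $T'=\lfloor T+\med(W)K^{1/3}\rfloor$. Each virtual update has $K$ real packets followed by $\lceil h\rceil$ dummy packets, so $K'=K+\lceil h\rceil$.

Node $j-1$ can compute the virtual count $A_{j-1}(t)$ from upstream states alone. In slot $t$ it sends a uniformly random $\mathbb F_q$-linear combination of the packets that it holds for update number $\lceil A_{j-1}(t)/K'\rceil$, or zero if it holds none. The coefficients come from $\Gamma$. The monitor decodes an update once it holds $K$ independent combinations.

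\emph{No node switches too early.} We claim that w.o.p., throughout a frame, there are no $i,j\ge1$ and $t$ with
\begin{equation}\label{eq:early}
A_j(t)\le iK'-\lceil h\rceil\quad\text{and}\quad A_{j-1}(t)>iK'.
\end{equation}
Since $pT'\ge(1+c)K$, there is a constant $r_0$ with $\gamma(rK',n)\le rT'-crK$ for $r\ge r_0$. By Lemma~\ref{lem:est}(a), w.o.p. all $s$ in the frame and all $r\le K^2$ satisfy
\begin{equation}\label{eq:clear}
D(s,rK')-s\le rT'\ \text{ if } r\ge r_0,\qquad D(s,rK')-s\le CK\ \text{ if } r<r_0 .
\end{equation}
We work on this event, and on the w.o.p. events of Lemma~\ref{lem:est} and of Hoeffding's inequality used below.

Suppose \eqref{eq:early} holds. Then $t>g_{i+1}$. By \eqref{eq:queue}, $A_j(t)=(l-1)K'+M_j(g_l,t)$ for some $l\le i$. Put $s=g_l$ and $r=i-l+1$. Then $t-s>rT'$ and $M_j(s,t)\le rK'-h$. In particular $t<D(s,rK')$, so \eqref{eq:clear} gives $r<r_0$ and $t-s\le CK$.

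By Lemma~\ref{lem:est}(b), $f(j,t-s)\le(1+o(1))rK$. Together with $p(t-s)\ge(1+c)rK$, this forces $j\ge cK$. Now \eqref{eq:queue} for link $j-1$ gives $M_{j-1}(s,t)>rK'$, and hence
\begin{equation}\label{eq:jump}
M_{j-1}(s,t)-M_j(s,t)>h .
\end{equation}
Lemma~\ref{lem:est}(c), applied to the duration $\lfloor\gamma(K/2,j-1)\rfloor$, shows that $t-s$ exceeds this duration. So $(j,t-s)$ is proper. Choose $u\in[s,t]$ with $M_j(s,t)=M_{j-1}(s,u)+N_j(u,t)$. There are two cases.

If $t-u\le K^{0.58}$, we use $M_{j-1}(s,t)\le M_{j-1}(s,u)+N_{j-1}(u,t)$. Then \eqref{eq:jump} gives $N_{j-1}(u,t)-N_j(u,t)>K^{0.3}$. By Hoeffding's inequality, w.o.p. this happens on no interval of such length.

If $t-u>K^{0.58}$, we use that $\partial_yf(j,y)=(p-\sqrt{p\epsilon j/y})^+\le p-c$ for $y\le CK$. Lemma~\ref{lem:est}(b) and Hoeffding's inequality then give
\begin{equation*}
M_j(s,t)\ge f(j,u-s)+p(t-u)-2K^{0.55}\ge f(j,t-s)+cK^{0.58}-2K^{0.55}.
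\end{equation*}
This contradicts Lemma~\ref{lem:est}(c), and the claim is proved.

\emph{Decoding.} By the claim, whenever a real packet of update $i$ crosses link $j$ in the virtual system, the true system receives a combination for update $i$ on that link. We show by induction over slots and links that each node's rank for update $i$ is at least its virtual number of real packets. Suppose a crossing requires the rank at node $j$ to grow. Then node $j-1$ has a larger rank than node $j$, so the random combination raises the rank except with probability at most $1/q$. A frame has $O(K)$ updates with $nK$ real crossings each, so the induction fails with probability $O(K^3/q)=O(K^{-2})$.

\emph{The age.} Call a frame \emph{good} if every virtually delivered update is decoded by its virtual delivery time, and the virtual age stays below $CK$. By \eqref{eq:fifo}, \eqref{eq:clear} and the previous step, a frame is good with probability $1-O(K^{-2})$, independently of other frames.

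If a frame and its predecessor are good, the true age can exceed the virtual age only during the first $CK$ slots, and by at most $CK$. In general, if the last $a$ frames before the current one are the longest such string of frames that are not good, the age in the current frame is at most $(a+2)K^2$. Since $a$ has a geometric tail with ratio $O(K^{-2})$, the cases in which a frame or its predecessor is not good add $O(K^4\cdot K^{-2})$ to the expected area. So the expected area of a frame exceeds the virtual one by $O(K^2)$. Lemma~\ref{lem:upper} with $H=K^2$ and $\varphi=\med(W)$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
For a line of identical erasure links whose length is proportional to the update size, with error-free decoding, free headers and no link or feedback delay, we found the minimum average AoI up to $o(K^{1/3})$ as a function of the feedback range. To this order, link-by-link acknowledgments can be replaced by coding over a large field. Feedback from a positive fraction of the path gives a strict gain, by telling the source when to start the next update. The problem without feedback over a fixed alphabet, and the second-order term for unequal links, remain open.

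\end{document}
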